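# Finite Extension of Integrally Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolution with a multiple of the $\ell_1$-norm extends an integrally convex function with a bounded effective domain to a finite-valued integrally convex function. This paper asks whether such an extension exists without boundedness. We show that every integrally convex function has a finite convex extension to $\mathbb R^n$, but that a finite integrally convex extension is guaranteed only for $n\le2$. Linear growth suffices in all dimensions, and no weaker growth bound does. We also find the exact dimensions in which the main subclasses admit finite extension: $n\le3$ for L$^\natural$-convexity, $n\le2$ for M$^\natural$-convexity and local discrete midpoint convexity, and $n=1$ for global discrete midpoint convexity. In six variables an M$^\natural$-convex function may even fail to have a finite integrally convex extension.

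**Keywords:** Discrete convex analysis, Integrally convex function, Extension, Infimal convolution, Discrete midpoint convexity

## 1 Introduction

The functions studied in discrete convex analysis [6] may take the value $+\infty$, so that one function describes both an objective and its constraints. Most of the standard classes are contained in the class of integrally convex functions of Favati–Tardella [2]. Operations on these classes are surveyed in [7, 8, 9].

Here we study the operation of removing the constraints. A function $g$ is an *extension* of $f:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ if $g(x)=f(x)$ whenever $f(x)$ is finite. It is a *finite extension* if, in addition, all its values are finite. A class of functions has the *extension property* in dimension $n$ if each member in $n$ variables has a finite extension in the class.

The question arises from Moriguchi–Murota [3], who proved that integral convexity is preserved by projection and by convolution with a separable convex function. As an application, Remark 4.2 of [3] states that any integrally convex function has a finite integrally convex extension, and proposes

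$$g_a(x)=\inf\{f(y)+a\|x-y\|_1\mid y\in\operatorname{dom}f\}\tag{1.1}$$

with large $a$. The detailed statement there gives agreement on all of $\operatorname{dom}f$ only when this set is bounded. To our knowledge the unbounded case has not been examined. The previous results are these.

- For a bounded effective domain, (1.1) is a finite integrally convex extension [3]. It also preserves L$^\natural$- and M$^\natural$-convexity [6, Theorems 7.11 and 6.15].
- In ordinary convex analysis a finite convex extension need not exist. Criteria for its existence are given in [10, 11].

For integrally convex functions we prove the following.

- A finite *convex* extension to $\mathbb R^n$ always exists (Theorem 3.1).
- A finite *integrally convex* extension exists if $f$ grows at most linearly (Theorem 3.2) or if $n\le2$ (Theorem 3.3).
- There is an integrally convex function on $\mathbb Z^2\times\mathbb Z_+$ that has no integrally convex extension other than itself (Theorem 3.4). Its growth can be arbitrarily close to linear. Thus the general statement in [3, Remark 4.2] is false.
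- Among integer intervals containing no line, we determine those on which every integrally convex function extends (Theorem 3.5).

For the subclasses considered in [3] we prove the following.

- L$^\natural$-convex functions have the extension property if and only if $n\le3$ (Theorems 4.1 and 4.2).
- M$^\natural$-convex functions have it if and only if $n\le2$ (Theorem 4.3). For $n\ge6$ it fails for every class between the M$^\natural$-convex and the integrally convex functions (Theorem 4.4).
- Locally discrete midpoint convex functions have it if and only if $n\le2$, and globally discrete midpoint convex functions if and only if $n=1$ (Theorem 4.5).

Section 2 collects the known results that we use. Section 3 treats integrally convex functions and Section 4 the subclasses. Section 5 gives a summary and the questions left open.

## 2 Preliminaries

### 2.1 Basic definition and notation

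The effective domain $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is always assumed nonempty. We write $e^i$ for the $i$th unit vector, $\mathbf 1$ for the all-one vector, and $s_+=\max(s,0)$. The convex hull of $S$ is $\overline S$, and $\delta_S$ is its indicator function, with values $0$ and $+\infty$. We put $f[-p](x)=f(x)-\langle p,x\rangle$. An *integer interval* is a product of finite or infinite intervals of $\mathbb Z$, called its *sides*. Second differences are denoted by

$$\Delta^2h(k)=h(k+1)-2h(k)+h(k-1),$$
$$\Delta_{ij}f(x)=f(x+e^i+e^j)-f(x+e^i)-f(x+e^j)+f(x)\qquad(i\ne j).$$

The *projection* of $f(x,y)$ along $y$ is $\inf_yf(x,y)$, and the *convolution* of $f_1$ and $f_2$ is $(f_1\Box f_2)(x)=\inf_y\{f_1(y)+f_2(x-y)\}$. Statements about these operations presuppose that the value $-\infty$ does not occur.

A univariate discrete convex function can be continued linearly beyond its effective domain. This settles the case $n=1$, and separable convex functions for all $n$. For every class below, a counterexample $f(x)$ in dimension $n$ gives the counterexample $f(x)+\delta_{\{0\}}(x_{n+1})$ in dimension $n+1$.

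### 2.2 Integrally convex functions

For $x\in\mathbb R^n$ let $N(x)=\{z\in\mathbb Z^n\mid\|x-z\|_\infty<1\}$. The *local convex extension* $\tilde f(x)$ is the minimum of $\sum\lambda_zf(z)$ over all representations $x=\sum\lambda_zz$ as a convex combination of points of $N(x)$. The function $f$ is *integrally convex* if $\tilde f$ is convex. A set $S$ is integrally convex if $\delta_S$ is, that is, if every $x\in\overline S$ lies in $\overline{S\cap N(x)}$.

**Theorem 2.1** ([2, 4, 6]; see also [9]).

1. A function $f$ with an integrally convex effective domain is integrally convex if and only if
$$f(x)+f(y)\ge2\tilde f\Big(\frac{x+y}2\Big)\quad\text{whenever }\|x-y\|_\infty=2.\tag{2.1}$$
2. If $f$ is integrally convex, so are $\operatorname{dom}f$ and (when nonempty) $\operatorname{argmin}f$. A point $x\in\operatorname{dom}f$ is a minimizer if $f(x)\le f(x+d)$ for all $d\in\{-1,0,1\}^n$.
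3. A nonempty subset of $\mathbb Z^2$ is integrally convex if and only if it is defined by inequalities $\ell(x)\ge\beta_\ell$, where $\ell$ runs over $\pm x_1,\ \pm x_2,\ \pm x_1\pm x_2$ and $\beta_\ell\in\mathbb Z\cup\{-\infty\}$.

For $u\in\mathbb R^n$ put $D(u)=\{d\in\{-1,0,1\}^n\mid\langle u,d\rangle>0\}$. Part 2 shows that, for a point $x$ of an integrally convex set $A$,

$$x\text{ does not maximize }\langle u,\cdot\rangle\text{ on }A\ \Longrightarrow\ x+d\in A\text{ for some }d\in D(u).\tag{2.2}$$

**Theorem 2.2.** Integral convexity is preserved by the following operations:

1. origin shift, permutation of variables, sign inversion of single variables, and addition of a separable convex function, including restriction to an integer interval [6, 7];
2. projection, and convolution with a separable convex function [3, Theorems 3.3 and 4.2];
3. splitting of a variable, $f(s,w)\mapsto f(s+t,w)$ [8, Proposition 4.4].

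### 2.3 Subclasses of integrally convex functions

A function $f$ is *L$^\natural$-convex* if $F(x_0,x)=f(x-x_0\mathbf 1)$ is submodular on $\mathbb Z^{n+1}$. The effective domains of such $F$ are the nonempty sets defined by inequalities $x_j-x_i\le\gamma_{ij}$ $(0\le i,j\le n)$ with $\gamma_{ij}\in\mathbb Z\cup\{+\infty\}$. Submodularity of $F$ implies that $f(x+\mathbf 1)-f(x)$ is nondecreasing in $x$ where both terms are finite. L$^\natural$-convexity is preserved by addition, projection, and convolution with a separable convex function [6, Theorem 7.11]. The convolution of two L$^\natural$-convex functions is integrally convex [6, Theorem 8.42]. We need the following standard local criterion.

**Lemma 2.3.** Suppose that $\operatorname{dom}F$ has the above form and that no difference $x_j-x_i$ $(i\ne j)$ is constant on it. Then $f$ is L$^\natural$-convex if and only if

$$f(x+d)+f(x+d')\ge f(x)+f(x+d+d')\tag{2.3}$$

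for distinct $d,d'\in\{e^1,\dots,e^n,-\mathbf 1\}$, whenever the four points lie in $\operatorname{dom}f$.

*Proof.* Condition (2.3) is submodularity of $F$ on unit squares, so it is necessary.

For sufficiency, let $x\le y$ be distinct points of $\operatorname{dom}F$. Draw an arc $j\to i$ if $i\ne j$ and $x_j-x_i=\gamma_{ij}$. There is no cycle, as a cycle would force a constant difference. No arc leaves $\{j\mid x_j<y_j\}$, so this set contains a sink $j$, and $x+e^j\in\operatorname{dom}F$. Hence comparable points are joined by chains of unit steps.

For arbitrary $x,y\in\operatorname{dom}F$ take such chains from $x\wedge y$ to $x$ and to $y$. The joins of their members form a grid in $\operatorname{dom}F$. Summing over its unit squares gives the submodular inequality for $x$ and $y$. ∎

A function $f$ is *M$^\natural$-convex* if, for $x,y\in\operatorname{dom}f$ and $i$ with $x_i>y_i$, the inequality
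$$f(x)+f(y)\ge f(x-e^i+e^j)+f(y+e^i-e^j)$$
holds either for $j=0$, where $e^0=\mathbf 0$, or for some $j$ with $x_j<y_j$. Separable convex functions and their restrictions to a hyperplane $\langle\mathbf 1,x\rangle=c$ are examples. M$^\natural$-convexity is preserved by restriction to an integer interval, by convolution, and by *aggregation*, which sends $f(x_1,x_2,w)$ to $\inf\{f(x_1,x_2,w)\mid x_1+x_2=s\}$ [6, Theorems 6.13 and 6.15]. In two variables it is well known that $f(x_1,x_2)$ is M$^\natural$-convex if and only if $f(x_1,-x_2)$ is L$^\natural$-convex.

Following [5], $f$ is *globally discrete midpoint convex* if

$$f(x)+f(y)\ge f\Big(\Big\lceil\frac{x+y}2\Big\rceil\Big)+f\Big(\Big\lfloor\frac{x+y}2\Big\rfloor\Big)\tag{2.4}$$

whenever $\|x-y\|_\infty\ge2$. It is *locally discrete midpoint convex* if $\delta_{\operatorname{dom}f}$ is globally discrete midpoint convex and (2.4) holds whenever $\|x-y\|_\infty=2$. All four classes consist of integrally convex functions. When $n=2$ and $\|x-y\|_\infty=2$, the midpoint has at most one fractional component, so (2.1) and (2.4) coincide.

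## 3 Extension of Integrally Convex Functions

### 3.1 Results for integrally convex functions

We first show that convexity itself never obstructs a finite extension.

**Theorem 3.1.** For every integrally convex function $f$ there is a convex function $G:\mathbb R^n\to\mathbb R$ that agrees with $\tilde f$ on $\overline{\operatorname{dom}f}$.

**Theorem 3.2.** Let $f$ be integrally convex, and suppose that $f(x)\le c(1+\|x\|_\infty)$ on $\operatorname{dom}f$ for some $c\ge0$. For all large $a$, the function $g_a$ in (1.1) is a finite integrally convex extension of $f$. If $f$ is L$^\natural$- or M$^\natural$-convex, so is $g_a$.

**Theorem 3.3.** Every integrally convex function in two variables has a finite integrally convex extension.

Theorems 3.1 and 3.2 are proved in Section 3.2, and Theorem 3.3 in Section 3.3.

**Remark 3.1.** Theorem 3.1 fails for general restrictions of convex functions to lattice points. Consider $-\sqrt{x_1x_2}$ on $\mathbb Z_+^2$. A finite convex function with these values would have a subgradient $(0,p_2)$ at $(1,0)$. Evaluating at $(k,1)$ would give $-\sqrt k\ge p_2$ for all $k$.

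We turn to three variables. Let $h:\mathbb Z\to\mathbb R$ be a discrete convex function with

$$\limsup_{k\to+\infty}\Delta^2h(k)=+\infty,\tag{3.1}$$

for example $h(k)=k^4$. Define

$$f_h(x)=\min\{h(x_1-a)+h(x_2-x_1-b)\mid a,b\in\mathbb Z_+,\ a+b=x_3\},\tag{3.2}$$

with effective domain $\mathbb Z^2\times\mathbb Z_+$.

**Theorem 3.4.** The function $f_h$ is integrally convex. Let $I=\mathbb Z$ or $I=\mathbb Z_+$. If an integrally convex function $g$ agrees with $f_h$ on $I^2\times\{0,1\}$, then $g=+\infty$ on $I^2\times\{-1\}$. In particular, $f_h$ has no integrally convex extension other than itself.

*Proof.* The function $f_h$ is the convolution of $h(x_1)+h(x_2-x_1)+\delta_{\{0\}}(x_3)$ with the indicator function of $\{z\mid0\le z_1\le z_2=z_3\}$. Both are L$^\natural$-convex, so $f_h$ is integrally convex.

Let $j,s\in I$ and $a\in\{0,1\}$. By (3.2), $f_h(j+2a,s+2,1)\le f_h(j+a,s+1,0)$. Convexity of $g$ along the line through these two points gives

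$$g(j,s,-1)\ge f_h(j+a,s+1,0)\qquad(a=0,1).\tag{3.3}$$

Restrict $g$ to $I^2\times\{-1,0\}$, and let $P(s,t)=\inf_{j\in I}g(j,s,t)$ be the projection along the first variable. Then $P(s,0)=h(\lfloor s/2\rfloor)+h(\lceil s/2\rceil)$, and $P(s,-1)>-\infty$ by (3.3). By Theorem 2.2, $P$ is integrally convex. Inequality (2.1) for the pair $(s,-1)$, $(s+2,0)$ shows that

$$\psi(s)=P(s,-1)-P(s+1,0)$$

is nonincreasing on $I$.

Now take $s=2k-1$ with $k\ge1$. One of $j$ and $j+1$ differs from $k$, so (3.3) gives $g(j,2k-1,-1)\ge h(k+1)+h(k-1)$ for every $j\in I$. Hence $\psi(2k-1)\ge\Delta^2h(k)$. By (3.1), the nonincreasing function $\psi$ is identically $+\infty$.

Finally, an integrally convex set that properly contains $\mathbb Z^2\times\mathbb Z_+$ has a point with $x_3=-1$. This gives the last assertion. ∎

**Remark 3.2.** The growth bound in Theorem 3.2 is best possible. Let $\omega:\mathbb Z_+\to\mathbb R_+$ satisfy $\omega(s)/s\to\infty$. Choose integers $0<k_1<k_2<\cdots$ such that $\omega(s)\ge4j^2s$ whenever $2s>k_j$, and put $h(k)=\sum_{j\ge1}j\,(k-k_j)_+$. Then $\Delta^2h(k_j)=j$, so Theorem 3.4 applies. On the effective domain,
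$$0\le f_h(x)\le2h(2\|x\|_\infty)\le\omega(\|x\|_\infty).$$

The next theorem concerns integer intervals, the domains originally used in [2]. Sides with a single element play no role and are excluded.

**Theorem 3.5.** Let $n\ge3$, and let $B\ne\mathbb Z^n$ be an integer interval each of whose sides has at least two elements.

1. If $B$ has two or more infinite sides, some integrally convex function with effective domain $B$ has no finite integrally convex extension.
2. If $B$ has at most one infinite side, and no side equals $\mathbb Z$, every integrally convex function with effective domain $B$ has a finite integrally convex extension.

The proof is in Section 3.4.

### 3.2 Proof of Theorems 3.1 and 3.2

The key is a strong form of monotonicity of subgradients. Its proof follows the minimizers along a segment of linear perturbations, as in the analysis of demand types by Baldwin–Klemperer [1].

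**Lemma 3.6.** Let $f$ be integrally convex, $z\in\operatorname{argmin}f[-q]$, and $y\in\operatorname{argmin}f[-p]$. If $D(u)\subseteq D(p-q)$, then $\langle u,y\rangle\ge\langle u,z\rangle$.

*Proof.* Put $v=p-q$. By (2.2), a maximizer of $\langle v,\cdot\rangle$ on an integrally convex set also maximizes $\langle u,\cdot\rangle$ there. The same holds for minimizers, since $D(-u)\subseteq D(-v)$.

Restrict $f$ to a finite integer interval containing $y$ and $z$. The sets $A(\lambda)=\operatorname{argmin}f[-q-\lambda v]$ are integrally convex. The minimum value is piecewise linear in $\lambda$. So there are $0=\lambda_0<\dots<\lambda_m=1$ and points $x^1,\dots,x^m$ such that $x^j\in A(\lambda)$ for $\lambda_{j-1}\le\lambda\le\lambda_j$.

The point $x^j$ maximizes $\langle v,\cdot\rangle$ on $A(\lambda_{j-1})$ and minimizes it on $A(\lambda_j)$. It therefore does the same for $\langle u,\cdot\rangle$, and

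$$\langle u,z\rangle\le\langle u,x^1\rangle\le\dots\le\langle u,x^m\rangle\le\langle u,y\rangle.\qquad∎$$

Let $S=\operatorname{dom}f$, and let $L$ be the linear space parallel to the affine hull of $S$. Let $\Gamma$ be the set of $p\in L$ such that $\operatorname{argmin}f[-p]$ has the same affine hull as $S$. For $p\in\Gamma$, the affine function
$$\alpha_p(x)=\langle p,x\rangle+\min f[-p]$$
is a minorant of $\tilde f$. Moreover,

$$\text{for each }x\in\overline S\text{ there is }p\in\Gamma\text{ with }\alpha_p(x)=\tilde f(x).\tag{3.4}$$

To see this, take a finite integer interval $B\supseteq N(x)$ such that $S\cap B$ has the same affine hull as $S$. On $\overline{S\cap B}$, which contains $x$, the function $\tilde f$ is the convex envelope of finitely many values. Hence $x$ lies in a polytope of dimension $\dim L$, with vertices in $S$, on which $\tilde f$ is affine with some gradient $p\in L$. By convexity this affine function is a minorant of $\tilde f$ on all of $\overline S$. Thus $p\in\Gamma$, and (3.4) follows.

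**Lemma 3.7.** Suppose that $p^k\in\Gamma$, $\|p^k\|\to\infty$, and $p^k/\|p^k\|\to u$. Then $S$ contains an infinite sequence $z^0,z^1,\dots$ with $z^{j+1}-z^j\in D(u)$ for all $j$.

*Proof.* By (2.2) it suffices to show that $\langle u,\cdot\rangle$ has no maximizer on $S$. Suppose that $z$ is one. By (3.4), $z\in\operatorname{argmin}f[-q]$ for some $q$. Since $D(u)$ is finite, $D(u)\subseteq D(p^k-q)$ for large $k$. By Lemma 3.6, every point of $\operatorname{argmin}f[-p^k]$ then maximizes $\langle u,\cdot\rangle$ on $S$. As $p^k\in\Gamma$, the function $\langle u,\cdot\rangle$ is constant on $S$. This is impossible, since $u$ is a nonzero vector of $L$. ∎

*Proof of Theorem 3.1.* Put $G=\sup_{p\in\Gamma}\alpha_p$, which is the classical extension by supporting affine functions (cf. [10]). It is convex, and it agrees with $\tilde f$ on $\overline S$ by (3.4).

Suppose that $\alpha_{p^k}(x)\to+\infty$ for some $x\in\mathbb R^n$ and $p^k\in\Gamma$. For each $z\in S$,
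$$\langle p^k,x-z\rangle+f(z)\ge\alpha_{p^k}(x)\to+\infty.$$
Hence $\|p^k\|\to\infty$, and any limit point $u$ of $p^k/\|p^k\|$ satisfies $\langle u,z\rangle\le\langle u,x\rangle$ for all $z\in S$. But $\langle u,z^j\rangle\to+\infty$ along the sequence of Lemma 3.7. Thus $G$ is finite. ∎

*Proof of Theorem 3.2.* Suppose that $\Gamma$ is unbounded, and take $p^k$, $u$, $z^j$ as in Lemma 3.7. Fix $k$ so large that $\langle p^k,d\rangle\ge c+1$ for all $d\in D(u)$. The growth bound gives
$$f[-p^k](z^j)\le\text{const}+cj-(c+1)j\to-\infty\qquad(j\to\infty),$$
which contradicts $p^k\in\Gamma$.

So $\Gamma$ is bounded. Let $a\ge\|p\|_\infty$ for all $p\in\Gamma$. Then $f(y)+a\|x-y\|_1\ge\alpha_p(x)$ for all $x,y$ and all $p\in\Gamma$. Hence $g_a$ is finite, and $g_a=f$ on $S$ by (3.4). Since $g_a=f\Box(a\|\cdot\|_1)$, the convolution theorems quoted in Section 2 give the remaining assertions. ∎

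### 3.3 Proof of Theorem 3.3

Describe $S=\operatorname{dom}f$ as in Theorem 2.1(3). Let $S'$ be the integrally convex set obtained by lowering one finite $\beta_\ell$ by $1$. It suffices to extend $f$ to an integrally convex function on $S'$. Repeating this step cyclically over the constraints then exhausts $\mathbb Z^2$, and each instance of (2.1) is settled at a finite stage.

By symmetry we may assume that the relaxed constraint is $\ell(x)\ge0$ with $\ell=x_2$ or $\ell=x_1+x_2$. Put

$$(r,d^+,d^-)=\begin{cases}\big((1,0),(1,1),(-1,1)\big)&(\ell=x_2),\\ \big((1,-1),(1,0),(0,1)\big)&(\ell=x_1+x_2).\end{cases}$$

Thus $\ell(r)=0$, $\ell(d^\pm)=1$, and $d^+-d^-$ is a positive multiple of $r$. A reflection preserving $\ell$ reverses $r$ and exchanges $d^+$ with $d^-$.

Let $\phi$ be a finite discrete convex function on the lattice line $\ell=0$ that agrees with $f$ at the points of $S$ on this line. Define $g=f$ on $S$ and

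$$g(x)=C+\max\{\phi(x+d^+),\ \phi(x+d^-)\}\qquad(x\in S',\ \ell(x)=-1),$$

where $C$ is a large constant. We verify (2.4) for $x,y\in S'$ with $\ell(x)=-1$ and $\|x-y\|_\infty=2$. Let $t=\ell(y)$.

**Case 1** ($t=-1$). Here $y=x\pm2r$, and the inequality holds because a maximum of convex functions is convex.

**Case 2** ($t=0$). Up to the reflection, $y=x+d^++r$. The inequality reads
$$g(x+r)-g(x)\le\phi(x+d^++r)-\phi(x+d^+).$$
It holds because, by convexity of $\phi$, the right-hand side bounds the increments of both terms in the maximum.

**Case 3** ($t\ge1$). The values of $\ell$ at the two roundings of $(x+y)/2$ differ by at most $1$ and have sum $t-1\ge0$. Both roundings therefore lie in $S$, and the right-hand side of (2.4) does not depend on $C$. So any finite set of pairs can be handled by increasing $C$.

The pairs fall into finitely many families $(x^k,y^k)=(x+kr,y+kr)$, $k\in\mathbb Z$. By the reflection, it remains to find one $C$ that works for all large $k$ in a family lying in $S'$ for arbitrarily large $k$.

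For such a family, every constraint function other than $\pm\ell$ that has a finite bound is positive at $r$. Hence each lattice point $w$ with $0\le\ell(w)\le t$ satisfies $w+kr\in S$ for large $k$. Write $d=d^+$. Inequality (2.4) for the pair $w$, $w+d+r$ shows that $f(w+d)-f(w)$ is nondecreasing along $r$. Summing $t$ such differences, we find $C_0\ge0$ such that
$$f(y^k)\ge f(y^k-td)-C_0\qquad\text{for all large }k.$$
Let $C\ge C_0$ and $z=(tx^k+y^k)/(t+1)$. Convexity of $\tilde f$ gives
$$t\,g(x^k)+f(y^k)\ge t\,f(x^k+d)+f(y^k-td)\ge(t+1)\tilde f(z).$$
The midpoint of $x^k$ and $y^k$ equals $\frac{t+1}{2t}z+\frac{t-1}{2t}y^k$. A second use of convexity yields
$$2\tilde f\Big(\frac{x^k+y^k}2\Big)\le g(x^k)+f(y^k),$$
as required. ∎

### 3.4 Proof of Theorem 3.5

(1) There are three distinct sides of which two are infinite and the third is not $\mathbb Z$. By symmetry we may assume
$$\mathbb Z_+^2\times\{0,1\}\times\{\mathbf 0\}\subseteq B\subseteq\{x\mid x_3\ge0\}.$$
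The function $f_h(x_1,x_2,x_3)+\delta_B(x)$ is integrally convex with effective domain $B$. A finite integrally convex extension, restricted to $x_4=\dots=x_n=0$, would contradict Theorem 3.4 with $I=\mathbb Z_+$.

(2) The bounded case is covered by Theorem 3.2. Otherwise we may assume $B=\mathbb Z_+\times Q$ with $Q$ finite. Denote the first variable by $s$. After adding a multiple of $s$, we may assume that $f$ is nondecreasing in $s$. Convolution with the indicator function of $(-\mathbb Z_+)\times\{\mathbf 0\}$ replaces $s$ by $s_+$ and extends $f$ to $\mathbb Z\times Q$.

It now suffices to prove the following claim and apply it repeatedly.

*Claim.* Let $f$ be integrally convex with effective domain $\mathbb Z\times Q$ and nondecreasing in $s$. Let $Q'$ be obtained by lengthening one side of $Q$ by one element. Then $f$ has an extension to $\mathbb Z\times Q'$ with the same two properties.

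Write the variables as $(s,w,t)$, where the side in question starts at $t=0$ and receives the new element $-1$. By (2.1), the difference $f(s+1,w,1)-f(s,w,0)$ is nondecreasing in $s$, and $f(s-1,w,1)-f(s,w,0)$ is nonincreasing in $s$. The first difference is at least the second. Hence the first is bounded below, both for $s\ge0$ and for $s\le0$. Since $w$ ranges over a finite set, there is $C$ with

$$f(s+1,w,1)\ge f(s,w,0)-C\qquad\text{for all }s,w.\tag{3.5}$$

Extend $f$ by $g(s,w,-1)=f(s+1,w,0)+C$, which is nondecreasing in $s$. On $t\in\{-1,0\}$ we have $g=f(s-t,w,0)-Ct$, and this is integrally convex by Theorem 2.2.

It remains to check (2.1) for a point $x$ with $t=-1$ and a point $y$ with $t=1$. With $d=(1,\mathbf 0,1)$, inequality (3.5) gives
$$g(x)+g(y)\ge f(x+d)+f(y-d)\ge2\tilde f\Big(\frac{x+y}2\Big)=2\tilde g\Big(\frac{x+y}2\Big).\qquad∎$$

## 4 Extension within Subclasses

### 4.1 Results for L$^\natural$-convex functions

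**Theorem 4.1.** For $n\le3$, every L$^\natural$-convex function has a finite L$^\natural$-convex extension.

**Theorem 4.2.** There is an L$^\natural$-convex function with effective domain $\mathbb Z^3\times\mathbb Z_+$ that has no finite L$^\natural$-convex extension.

Both proofs concern the addition of one layer. Let $f(y,t)$ be L$^\natural$-convex, with $y\in\mathbb Z^{n-1}$ and with $t\ge0$ on $\operatorname{dom}f$. Let $\phi$ be a finite L$^\natural$-convex extension of $f(\cdot,0)$, and put

$$\mu(y)=\phi(y+\mathbf 1)-\phi(y),\qquad\sigma(y)=f(y+\mathbf 1,0)-f(y+\mathbf 1,1).$$

The function $\mu$ is nondecreasing. Write the values on the new layer $t=-1$ as $\phi(y)+\psi(y)$. The inequalities (2.3) that involve this layer and no lower one are

$$\Delta_{ij}(\phi+\psi)(y)\le0,\tag{4.1}$$
$$0\le\psi(y+e^i)-\psi(y)\le\mu(y+e^i)-\mu(y),\tag{4.2}$$
$$\psi(y)\ge\sigma(y),\tag{4.3}$$

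where $i,j<n$. Here (4.1) comes from the directions $\{e^i,e^j\}$, (4.2) from $\{e^i,e^n\}$ and $\{e^i,-\mathbf 1\}$, and (4.3) from $\{e^n,-\mathbf 1\}$. Each is required where its four points lie in the enlarged domain.

*Proof of Theorem 4.1.* We use induction on $n$, the case $n=1$ being clear. Let $F(x_0,x)=f(x-x_0\mathbf 1)$. If some $x_j-x_i$ is constant on $\operatorname{dom}F$, we eliminate $x_j$, extend by induction, and regard the result as a function independent of $x_j$. So assume that no difference is constant.

As in Section 3.3, it suffices to extend $F$ when one finite $\gamma_{ij}$ is raised by $1$ and the domain grows. Any of the $n+1$ variables may serve as $x_0$. After renaming and shifting, the constraint $t\ge0$ is relaxed to $t\ge-1$; call the new domain $S'$. The layer $t=0$ is nonempty by integral convexity of $S'$, and $\phi$ exists by induction. By Lemma 2.3, it suffices to find $\psi$ satisfying (4.1) and (4.2) everywhere, and (4.3) on
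$$T=\{y\mid(y,-1)\in S',\ (y+\mathbf 1,1)\in S'\}.$$

For $y\in T$, both $(y,0)$ and $(y+\mathbf 1,0)$ lie in $S'$. On $T$, the function $\sigma$ is nondecreasing by submodularity of $f$. So is $\mu(y)-\sigma(y)=f(y+\mathbf 1,1)-f(y,0)$. If $T\ne\emptyset$, shift $y$ so that $\mathbf 0\in T$ and put $C=\sigma(\mathbf 0)$. Otherwise put $C=0$. Define

$$\psi(y)=C\quad(y\le\mathbf 0),\qquad\psi(y)=C+\mu(y)-\mu(\mathbf 0)\quad(y\ge\mathbf 0).$$

Up to constants, $\phi+\psi$ equals $\phi(y)$ on the first region and $\phi(y+\mathbf 1)$ on the second. So (4.1) and (4.2) hold within each region, and (4.3) follows from the two monotonicity properties. This completes the case $n=2$.

For $n=3$ two quadrants remain. By symmetry we treat $y_1\ge0\ge y_2$, where $\psi$ is already defined on the boundary. For $w$ with $w_1>0>w_2$, let
$$l=w-e^1,\qquad r=w+e^2,\qquad u=w-e^1+e^2,$$
so that $l\le w\le r$ and $l\le u\le r$. By induction on $\|w\|_1$, define

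$$\psi(w)=\min\{\psi(r),\ \psi(l)+\mu(w)-\mu(l)\}.\tag{4.4}$$

*Condition (4.2).* By induction it holds on the edges $lu$ and $ur$. Hence $0\le\psi(r)-\psi(l)\le\mu(r)-\mu(l)$. Together with (4.4), this gives (4.2) on the edges $lw$ and $wr$.

*Condition (4.1).* We have $\Delta_{12}\psi(l)=\psi(r)+\psi(l)-\psi(u)-\psi(w)$. If the first term attains the minimum in (4.4), this equals $\psi(l)-\psi(u)\le0$. Otherwise it equals
$$\psi(r)-\psi(u)-\mu(w)+\mu(l)\le\Delta_{12}\mu(l).$$
Since both $\phi$ and $\phi+\mu$ are submodular, (4.1) follows.

*Condition (4.3).* The set $T$ is defined by bounds on $y_1$, $y_2$ and $y_1-y_2$. If $w\in T$, then $T$ contains the whole rectangle with opposite corners $\mathbf 0$ and $w$, and hence $l$ and $r$. Monotonicity and induction give
$$\sigma(w)\le\min\{\sigma(r),\ \sigma(l)+\mu(w)-\mu(l)\}\le\psi(w).\qquad∎$$

*Proof of Theorem 4.2.* For $y\in\mathbb Z^3$ put
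$$\eta(y)=\big(\min(y_1-1,y_2-1,y_3)\big)_++\big(1-\max(y_1,y_2,y_3)\big)_++(y_1-y_2)_+.$$
Let $[\,\cdot\,]$ denote the truth value $0$ or $1$. The first two terms of $\eta$ equal
$$\sum_{j\ge1}[y\ge(j+1,j+1,j)]\qquad\text{and}\qquad\sum_{j\le0}[y\le(j,j,j)].$$
The third term has $\Delta_{12}=-[y_1=y_2]$. Taking differences term by term gives

$$\Delta_{12}\eta\le0,\qquad\Delta_{12}\eta(y)=0\ \text{ if }y=\mathbf 0\text{ or }y_1\ne y_2,\tag{4.5}$$
$$\Delta_{i3}\eta(y)\le[\,y_i-y_3\in\{0,1\}\,]\qquad(i=1,2).\tag{4.6}$$

Let $v^k=(2k,-2k,0)$, and define
$$\phi(y)=\sum_{k\ge1}k\,\eta(y-v^k)+(y_1-y_3)^4+(y_2-y_3)^4.$$
For each $y$, only finitely many terms are nonzero.

By (4.5), $\Delta_{12}\phi\le0$ and $\Delta_{12}\phi(v^k)=0$. By (4.6), at most one index $k$ contributes a positive amount to $\Delta_{i3}\phi(y)$, and this amount is at most $k\le|y_i-y_3|$. The quartic term contributes $-12(y_i-y_3)^2-2$, so $\Delta_{i3}\phi\le0$. Finally,

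$$\mu(y)=\phi(y+\mathbf 1)-\phi(y)=\sum_{k\ge1}k\,\big([y\ge v^k+e^1+e^2]-[y\le v^k]\big)\tag{4.7}$$

is nondecreasing. By Lemma 2.3, $\phi$ is L$^\natural$-convex.

Define
$$f(y,t)=\min\{\phi(y-s\mathbf 1)\mid s\in\mathbb Z,\ 0\le s\le t\}.$$
This is a projection of an L$^\natural$-convex function of $(y,t,s)$, and hence is L$^\natural$-convex. We have $f(\cdot,0)=\phi$ and $\sigma=\mu_+$. A finite L$^\natural$-convex extension would give a finite $\psi$ satisfying (4.1)–(4.3) on all of $\mathbb Z^3$.

By (4.7), $\mu$ vanishes on the set
$$Z=\{y\mid y_1+y_2=1,\ y_3=0\}\cup\{y\mid y_1+y_2\le1,\ y_3=1\},$$
which is connected by unit steps. By (4.2), $\psi$ has a constant value $C$ on $Z$. The points $v^k+e^1$ and $v^k+e^2$ lie in $Z$, and $\mu(v^k+e^1+e^2)=k$. Now (4.1) at $v^k$ and (4.3) give
$$2C\ge\psi(v^k)+\psi(v^k+e^1+e^2)\ge k$$
for every $k$, a contradiction. ∎

### 4.2 Results for M$^\natural$-convex functions

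**Theorem 4.3.** M$^\natural$-convex functions have the extension property if and only if $n\le2$.

*Proof.* For $n=2$, invert the sign of one variable and apply Theorem 4.1.

For $n=3$ consider $f(x)=f_h(x_1,x_1+x_2,-x_3)$. It is the convolution of $h(x_1)+h(x_2)+\delta_{\{0\}}(x_3)$ with the indicator function of $\{z\mid z_1,z_2\ge0,\ z_1+z_2+z_3=0\}$. Hence it is M$^\natural$-convex.

Suppose that $\hat f$ is a finite M$^\natural$-convex extension of $f$. Then $g(x)=\hat f(x_1,x_2-x_1,-x_3)$ is a finite extension of $f_h$. The proof of Theorem 3.4 with $I=\mathbb Z$ uses only two properties of $g$: convexity along lattice lines, and integral convexity of the projection $P$. The first is inherited from $\hat f$. The second holds because $P$ is, up to a sign inversion, an aggregation of $\hat f$ restricted to $x_3\in\{0,1\}$. That proof therefore contradicts the finiteness of $g$. ∎

In higher dimension it does not help to ask only for an integrally convex extension.

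**Theorem 4.4.** There is an M$^\natural$-convex function with effective domain $\mathbb Z^5\times\mathbb Z_+$ that has no finite integrally convex extension.

*Proof.* Let $h(k)=k^4$ and $\Sigma_t=\{a\in\mathbb Z_+^5\mid\langle\mathbf 1,a\rangle=t\}$. Define
$$f(x,t)=\min\Big\{\sum_{i=1}^5h(x_i-a_i+b_i)\ \Big|\ a\in\Sigma_3,\ b\in\Sigma_t\Big\}.$$
This is the convolution of a separable convex function with the indicator functions of $\Sigma_3\times\{0\}$ and $\{(-b,t)\mid t\ge0,\ b\in\Sigma_t\}$. Hence $f$ is M$^\natural$-convex.

Suppose that $g$ is a finite integrally convex extension. Since $f(x-2e^i,1)\le f(x-e^i,0)$, convexity along lines gives

$$g(x,-1)\ge f(x-e^i,0)\qquad(i=1,\dots,5).\tag{4.8}$$

For $t\in\{-1,0\}$ let
$$m_t(\lambda)=\min_x\{g(x,t)+\lambda\langle\mathbf 1,x\rangle\},$$
and let $A_t(\lambda)$ be the set of minimizers. By (4.8) both layers grow superlinearly. So the minima are attained, and $m_t$ is piecewise linear with finitely many breakpoints in each bounded interval. Away from the breakpoints, every point of $A_t(\lambda)$ has component sum $m_t'(\lambda)$, and $A_0(\lambda)$ is a translate of $\Sigma_3$.

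*Claim.* Away from the breakpoints, $m_{-1}'(\lambda)\le m_0'(\lambda)+1$.

Suppose not, and shift $x$ so that $A_0=\Sigma_3$. The set $(A_0\times\{0\})\cup(A_{-1}\times\{-1\})$ is the set of minimizers of $g$ plus a linear function on $-1\le t\le0$. It is therefore integrally convex. Consequently, for $c\in\Sigma_3$ and $c'\in A_{-1}$, the neighborhood $N((c+c')/2)$ meets both $A_0$ and $A_{-1}$. The component sums on these two sets differ by at least $2$, so $c+c'$ has at least two odd components.

If $c'$ had at most four odd components, a suitable $c$ of the form $3e^i$ or $e^i+e^j+e^k$ would leave at most one in $c+c'$. Hence all five components of every $c'\in A_{-1}$ are odd. By (2.2), an integrally convex set with more than one point has two points at $\ell_\infty$-distance $1$. So $A_{-1}$ is a single point $c'$.

Then $c'\in N((c+c')/2)$, that is, $\|c-c'\|_\infty\le1$, for every $c\in\Sigma_3$. This cannot hold for both $c=3e^1$ and $c=3e^2$. The claim is proved.

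By the claim, $m_{-1}(\lambda)-m_0(\lambda)-\lambda$ is bounded above on $\lambda\ge0$. Now let $k\ge1$ and $\lambda=(h(k+1)-h(k-1))/2$. The function $h(s)+\lambda s$ on $\mathbb Z$ is minimized at $s=-k$, and every other value exceeds the minimum by at least $\Delta^2h(k)/2$. Thus $A_0(\lambda)=\Sigma_3-k\mathbf 1$, and
$$f(y,0)+\lambda\langle\mathbf 1,y\rangle\ge m_0(\lambda)+\tfrac12\Delta^2h(k)\qquad(y\notin A_0(\lambda)).$$

For every $x$, some $x-e^i$ lies outside $A_0(\lambda)$. Otherwise $x+k\mathbf 1$ would have five positive integer components with sum $4$. By (4.8),
$$m_{-1}(\lambda)-m_0(\lambda)-\lambda\ge\tfrac12\Delta^2h(k)=6k^2+1.$$
This is unbounded in $k$, a contradiction. ∎

**Remark 4.1.** On the orthant $\mathbb Z_+^n$, integrally convex functions need not extend when $n\ge3$, by Theorem 3.5. In contrast, L$^\natural$- and M$^\natural$-convex functions with this effective domain always extend within their classes.

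In the L$^\natural$-convex case $f(x+\mathbf 1)-f(x)\ge f(\mathbf 1)-f(\mathbf 0)$, so $\min_{s\in\mathbb Z_+}\{f(x+s\mathbf 1)+as\}$ is such an extension for large $a$. In the M$^\natural$-convex case supermodularity [6] gives $f(x+e^i)-f(x)\ge f(e^i)-f(\mathbf 0)$, and we can use $\min_{z\in\mathbb Z_+^n}\{f(x+z)+a\langle\mathbf 1,z\rangle\}$.

### 4.3 Results for discrete midpoint convex functions

Convolution with a separable convex function does not preserve discrete midpoint convexity [3, Section 4.2], so (1.1) is not available for these classes. The next theorem shows that no other construction can replace it.

**Theorem 4.5.** Locally discrete midpoint convex functions have the extension property if and only if $n\le2$. Globally discrete midpoint convex functions have it if and only if $n=1$. For $n\ge3$, both classes have counterexamples with bounded effective domains.

*Proof.* A finite integrally convex function in two variables is locally discrete midpoint convex. So the positive statement for $n=2$ follows from Theorem 3.3. The negative statements are shown by the two examples below. ∎

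**Example 4.1.** Let $f(x)=|x_1+x_3|$ with effective domain $\{x\in\{-1,0,1\}^3\mid x_1=x_2\}$. This is a copy of an integrally convex function on $\{-1,0,1\}^2$, where no $\ell_\infty$-distance exceeds $2$. Hence $f$ is globally, and so locally, discrete midpoint convex.

Every finite locally discrete midpoint convex function $g$ satisfies
$$g(-1,-1,1)+g(1,0,0)\ge g(0,0,1)+g(0,-1,0),$$
$$g(1,1,-1)+g(0,-1,0)\ge g(1,0,0)+g(0,0,-1).$$
Adding these and cancelling the two finite terms that occur on both sides, we obtain
$$g(-1,-1,1)+g(1,1,-1)\ge g(0,0,1)+g(0,0,-1).$$
For an extension of $f$ this would read $0\ge2$.

**Example 4.2.** Let $f(x)=h(x_1+x_2)$ with effective domain $\mathbb Z\times\{0,1,2\}$, where $h$ is as in (3.1).

If $x-y$ has at most one odd component, (2.4) follows from convexity of $h$. Suppose that both components are odd and $\|x-y\|_\infty\ge2$. Then $|x_2-y_2|=1$ and $|x_1-y_1|\ge3$, so the component sums of $x$ and $y$ differ by at least $2$. Those of the two roundings differ by exactly $2$, and (2.4) again follows. Thus $f$ is globally discrete midpoint convex.

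Suppose that $g$ is a finite globally discrete midpoint convex extension, and put $\psi(s)=g(s,3)-h(s+3)$. Inequality (2.4) for $(s,3)$ and $(s+2,2)$ gives $\psi(s)\ge\psi(s+1)$. For $(s,3)$ and $(s+3,0)$ it gives $\psi(s)\ge\Delta^2h(s+3)$. Together these contradict (3.1).

## 5 Concluding Remarks

Table 1 collects the answers for the six function classes compared in [3].

**Table 1: Finite extension within classes of discrete convex functions**

| Function class | Extension property holds exactly for | Linear growth suffices for all $n$ |
|---|---|---|
| separable convex | all $n$ (obvious) | true (obvious) |
| L$^\natural$-convex | $n\le3$ (Th. 4.1, 4.2) | true (Th. 3.2) |
| M$^\natural$-convex | $n\le2$ (Th. 4.3) | true (Th. 3.2) |
| integrally convex | $n\le2$ (Th. 3.3, 3.4) | true (Th. 3.2) |
| locally discrete midpoint convex | $n\le2$ (Th. 4.5) | false (Ex. 4.1) |
| globally discrete midpoint convex | $n=1$ (Th. 4.5) | false (Ex. 4.1) |

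Two questions are left open. First, Theorems 3.3 and 3.5 decide the extension problem for integrally convex functions on all integer intervals except $\mathbb Z\times Q$ with $Q$ finite and of dimension at least two. On such a domain each half extends by Theorem 3.5, but we do not know whether the two halves have a common extension. Second, we do not know whether Theorem 4.4 has an L$^\natural$-convex counterpart, that is, whether some L$^\natural$-convex function has no finite integrally convex extension.

## References

[1] Baldwin, E., Klemperer, P.: Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. Econometrica **87**, 867–932 (2019)

[2] Favati, P., Tardella, F.: Convexity in nonlinear integer programming. Ricerca Operativa **53**, 3–44 (1990)

[3] Moriguchi, S., Murota, K.: Projection and convolution operations for integrally convex functions. Discrete Applied Mathematics **255**, 283–298 (2019); arXiv:1710.04077

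[4] Moriguchi, S., Murota, K., Tamura, A., Tardella, F.: Scaling, proximity, and optimization of integrally convex functions. Mathematical Programming **175**, 119–154 (2019)

[5] Moriguchi, S., Murota, K., Tamura, A., Tardella, F.: Discrete midpoint convexity. Mathematics of Operations Research **45**, 99–128 (2020)

[6] Murota, K.: Discrete Convex Analysis. Society for Industrial and Applied Mathematics, Philadelphia (2003)

[7] Murota, K.: A survey of fundamental operations on discrete convex functions of various kinds. Optimization Methods and Software **36**, 472–518 (2021)

[8] Murota, K.: On basic operations related to network induction of discrete convex functions. Optimization Methods and Software **36**, 519–559 (2021); arXiv:2001.03018

[9] Murota, K., Tamura, A.: Recent progress on integrally convex functions. Japan Journal of Industrial and Applied Mathematics **40**, 1445–1499 (2023)

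[10] Schulz, K., Schwartz, B.: Finite extensions of convex functions. Mathematische Operationsforschung und Statistik, Series Optimization **10**, 501–509 (1979)

[11] Yan, M.: Extension of convex function. Journal of Convex Analysis **21**, 965–987 (2014)
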